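\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LP}{\mathcal{L}(P)}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{Variables versus inequalities for the Cayley polytope\\
of Stanley's triangulation and of $0/1$ triangulations of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

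\begin{document}
\maketitle

\begin{abstract}
The convex hull of a disjunction over the simplices of a triangulation, with one indicator variable per simplex, is a Cayley polytope. Balas's formulation of it copies the variables once for each simplex, while a description without auxiliary variables may need far more inequalities. We show that, for Stanley's triangulation of the order polytope of any poset $P$ on $d$ elements, the trade-off between these extremes is given by the order polynomial $\Omega_P$. If $10d\log d\le\log m\le d^2$ and $\kappa=\lceil d^2/\log m\rceil$, then the least number of continuous variables in an exact linear formulation with at most $m$ inequalities is $\Omega_P(\kappa)$, up to a factor $(C\log^3(2\kappa))^d$ with $C$ an absolute constant. For the Freudenthal triangulation and fixed $0<\varepsilon<1$, this number is $(d!)^{\varepsilon+o(1)}$ when $m=\exp(d^{2-\varepsilon})$. No other triangulation of $[0,1]^d$ with $0/1$ vertices avoids the difficulty: its Cayley polytope always has $2^{\Theta(d^2)}$ facets, and linear formulations with $d^{O(d)}$ inequalities need at least $(d!)^{1/8-o(1)}$ continuous variables. The lower bounds follow from one theorem on families of $0/1$-simplices, proved with a communication protocol that locates zeros of the slack matrix of a formulation.
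\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\T$ be a finite family of polytopes in $\R^d$. A mixed-integer model of the condition ``$x$ lies in a member of $\T$'' commonly has a binary indicator $z_\tau$ for each $\tau\in\T$. Its strongest convex relaxation is the \emph{Cayley polytope} (see \cite{HRS})
\[
\D(\T):=\conv\bigl(\textstyle\bigcup_{\tau\in\T}\tau\times\{\e_\tau\}\bigr)\subset\R^d\times\R^{\T}.
\]
An \emph{$(m,q)$-formulation} of $\D(\T)$ is a system of at most $m$ linear inequalities and any number of linear equations in $(x,z,w)$, with $w\in\R^q$ and arbitrary real coefficients, whose solution set projects onto $\D(\T)$. We call $x$ and $w$ the \emph{continuous variables}, and we study
\[
\nu_\T(m):=\min\{d+q:\ \D(\T)\text{ has an $(m,q)$-formulation}\},
\]
which is $\infty$ if there is no such formulation.

The case in which $\T$ is a triangulation underlies models of piecewise-linear functions (see \cite{LW,Vielma}). For $n$ simplices, Balas's formulation \cite{Balas} has $O(dn)$ inequalities and $dn$ continuous variables. This is expensive, because $n=d!$ for the Freudenthal triangulation of a single cube. For this reason Qu and Lee \cite{QL} asked for a description in the $(x,z)$-space. They considered Stanley's triangulation \cite{Stanley} of the order polytope of a poset $P$, which is the Freudenthal triangulation when $P$ is an antichain. They proved that big-M liftings of the facets of the simplices suffice only when $P$ is within one element of a chain, and they bounded the coefficients of the remaining facets; see also \cite{QL2,QL3}. Their results concern the case $q=0$, and they lead to two questions. How many of Balas's variables can be saved with a given budget of inequalities? Would another triangulation behave better?

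The closest earlier result that we know is due to Conforti, Di Summa, and Faenza \cite{CDF}. They constructed two polytopes such that every polynomial-size formulation of the convex hull of their union has $\Omega(d)$ auxiliary variables. Their proof counts facets: a polytope with an $(m,q)$-formulation has at most $(m+1)^{q+1}$ of them. Our polytopes have $2^{O(d^2)}$ facets, so this argument cannot give more than $O(d^2/\log m)$ variables. Lower bounds on extension complexity (see \cite{Yannakakis}, and \cite{PP} for recent developments) count inequalities only. They do not address our range of $m$, which already allows Balas's formulation.

\smallskip
\noindent\emph{Contributions.}
Write $\nu_P$ for $\nu_\T$ when $\T$ is Stanley's triangulation for $P$, and let $\Omega_P(k)$ be the number of order-preserving maps $P\to\{1,\ldots,k\}$. Theorem~\ref{thm:poset} states that, for every poset on $d\ge2$ elements and $10d\log d\le\log m\le d^2$,
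\[
\frac{\Omega_P(\kappa)}{(C\log^3(2\kappa))^{d}}\ \le\ \nu_P(m)\ \le\ 8^d\,\Omega_P(\kappa),
\qquad \kappa:=\Bigl\lceil\frac{d^2}{\log m}\Bigr\rceil,
\]
where $C$ is an absolute constant. This determines $\log\nu_P(m)$, which can be of order $d\log d$, to within $O(d\log\log d)$. For the Freudenthal triangulation and fixed $0<\varepsilon<1$ it gives
\[
\nu_P\bigl(\exp(d^{2-\varepsilon})\bigr)=(d!)^{\varepsilon+o(1)}.
\]
For every poset, allowing $d^{O(d)}$ inequalities reduces the number of continuous variables in Balas's formulation by at most a factor $(\log d)^{O(d)}$ (Corollary~\ref{cor:poset}).

For the second question, let $\T$ be any triangulation of $[0,1]^d$ with vertices in $\{0,1\}^d$, and let $d$ be large. Every formulation of $\D(\T)$ with fewer than $2^{d/10}$ continuous variables has $2^{\Omega(d^2)}$ inequalities, and every formulation with $d^{O(d)}$ inequalities has at least $(d!)^{1/8-o(1)}$ continuous variables. In particular, $\D(\T)$ has $2^{\Theta(d^2)}$ facets, a number superpolynomial in $|\T|$ (Theorem~\ref{thm:cube} and Corollary~\ref{cor:cube}).

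All lower bounds come from Theorem~\ref{thm:main}. It applies when one linear function exposes, in members of $\T$, many low-dimensional $0/1$-simplices, no two of which are translates. If $m$ is below an explicit threshold, then the number of continuous variables is at least the number of these simplices, up to a factor $e^{O(d)}$. The idea is that \emph{differences} of slacks within one simplex do not involve $z$, so they form a matrix of rank at most $d+q$. A slack is itself such a difference once we know a vertex at which the inequality is tight. We find such a vertex with a short randomized protocol.

Several ingredients have precedents. We use the slack factorization of Yannakakis \cite{Yannakakis} and the standard passage from randomized protocols to low-rank approximation (see \cite{Krause}). In \cite{FFGT}, protocols characterize the number of inequalities of a formulation; here the formulation is given, and the protocol bounds its dimension. The view that each of a limited supply of nonnegative vectors can serve only a few ties was suggested by lower bounds for range searching \cite{BCP}.

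\smallskip
\noindent\emph{Outline.}
Section~\ref{sec:prelim} contains background and three counting lemmas. Section~\ref{sec:main} proves the general lower bound. Section~\ref{sec:poset} treats Stanley's triangulation, and Section~\ref{sec:cube} treats arbitrary $0/1$ triangulations of the cube.

\smallskip
\noindent\emph{Notation.}
Throughout, $d\ge2$ and $m\ge1$; $m$ need not be an integer. We put $[k]:=\{1,\ldots,k\}$ and $[k_0]:=\{0,\ldots,k\}$. Unit vectors are $\e_j$, and $\e_B$ is the indicator vector of $B$. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless we say otherwise. For a polytope $G$, we put $h_G(\alpha):=\max_{x\in G}\alpha^\top x$. The face $F_G(\alpha)$ on which the maximum is attained is \emph{exposed} by $\alpha$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stanley's triangulation and the order polynomial}
Let $P$ be a poset on $[d]$, with set of linear extensions $\LP$. For $\sigma\in\LP$, put
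\[
\Delta_\sigma:=\{x\in[0,1]^d:\ x_{\sigma_1}\le\cdots\le x_{\sigma_d}\}.
\]
The vertices of $\Delta_\sigma$ are the indicator vectors of the $d+1$ suffixes of $\sigma$. These simplices have volume $1/d!$ and triangulate the order polytope $\{x\in[0,1]^d: x_i\le x_j\text{ whenever }i\prec j\}$; see \cite{Stanley}. A map $f:P\to[k]$ is \emph{order-preserving} if $i\prec j$ implies $f(i)\le f(j)$. The number $\Omega_P(k)$ of such maps is nondecreasing in $k$, and for positive integers $k,t$,
\begin{equation}\label{eq:omega}
\Omega_P(kt)\le t^d\,\Omega_P(k),\qquad \Omega_P(k)\ge k^d\,|\LP|/d!\,.
\end{equation}
The first inequality holds because $f\mapsto\lceil f/t\rceil$ is at most $t^d$-to-one. The second holds because the cubes $\prod_j[(f(j)-1)/k,\,f(j)/k]$, for order-preserving $f$, cover the order polytope.

\subsection{Slacks of a formulation}
We need the easy direction of the factorization theorem of \cite{Yannakakis}, in a form that records the number of variables.

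\begin{lemma}\label{lem:slack}
Suppose that $\D(\T)$ has an $(m,q)$-formulation. Let $\alpha^*\in\R^d$, and let $\F$ be a set of faces of the form $F_\tau(\alpha^*)$ with $\tau\in\T$. Then there are at most $m$ vectors $r_i\in\R^{d+q}$ and, for each $G\in\F$ and each vertex $v$ of $G$, a point $\hat v^G\in\R^{d+q}$ and numbers $s_i(G,v)\ge0$, such that:
\begin{enumerate}[label=(\alph*)]
\item $s_i(G,u)-s_i(G,v)=r_i^\top(\hat v^G-\hat u^G)$ for all vertices $u,v$ of $G$;
\item for every $\alpha\in\R^d$ there are $y_i\ge0$ with $h_G(\alpha)-\alpha^\top v=\sum_iy_is_i(G,v)$ for all $G$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $G$, choose $\tau$ with $G=F_\tau(\alpha^*)$. For each vertex $v$ of $G$, choose a solution $(v,\e_\tau,w)$ of the formulation, and put $\hat v^G:=(v,w)$. Let $s_i(G,v)$ be the slack of the $i$-th inequality, written with ``$\le$'', at this solution, and let $r_i$ consist of its $(x,w)$-coefficients. All vertices of $G$ have the same $z$, which gives (a).

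For (b), put $\alpha':=\alpha+\Lambda\alpha^*$, with $\Lambda$ so large that on each $\tau$ the maximum of $\alpha'$ is attained in $F_\tau(\alpha^*)$. The linear function $\sum_\tau h_\tau(\alpha')z_\tau-\alpha'^\top x$ has minimum $0$ on the solution set. By linear-programming duality, it agrees there with a nonnegative combination of the slacks. Its value at the solution chosen for $(G,v)$ is $h_G(\alpha)-\alpha^\top v$.
\end{proof}

\subsection{Three counting lemmas}
We use twice the fact that a point of a $D$-dimensional affine subspace of $\R^R$ is determined by $D$ suitably chosen coordinates. The first lemma is a maximality argument of the kind used in \cite{GLMWZ}, with subspaces in place of sets of coordinates.

\begin{lemma}\label{lem:avoid}
Let $L\ge2$ and $K\ge L^2$ be integers, let $R$ be a finite set, and let $a\in\R^R$. Let $A\subset[K]^R$ satisfy $|A|\ge K^{|R|}/\mu$, where $\mu\ge1$. There is a linear subspace $U\subset\R^R$ with $\dim U\le2\log\mu/\log K$ such that, for any at most $L$ vectors outside $U$, some $a'\in A$ makes $a'-a$ orthogonal to none of them.
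\end{lemma}

\begin{proof}
Put $A_U:=\{a'\in A:\ a'-a\perp U\}$. Choose $U$ of largest dimension with $|A_U|\ge|A|L^{-\dim U}$; the zero subspace qualifies. Because $|A_U|\le K^{|R|-\dim U}$, we have $(K/L)^{\dim U}\le\mu$, which gives the dimension bound. If $u\notin U$, then by maximality fewer than $|A_U|/L$ points $a'\in A_U$ satisfy $a'-a\perp u$. So $L$ such vectors cannot exclude all of $A_U$.
\end{proof}

The second lemma is an elementary list-size bound for direct-product codes (compare \cite{IJKW}). A \emph{$\theta$-random} subset of $[d]$ contains each element independently with probability $\theta$.

\begin{lemma}\label{lem:list}
Let $|\Sigma|\le b$. For each $R\subset[d]$, let $\mathcal W_R\subset\Sigma^R$ have at most $L$ elements. Let $R$ be $\theta$-random, let $\eta>0$, and let $T$ be a positive integer. Then at most $(L/\eta)^T\exp(dbe^{-\theta T})$ words $W\in\Sigma^d$ satisfy $\Pr[\,W|_R\in\mathcal W_R]\ge\eta$.
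\end{lemma}

\begin{proof}
Draw $\theta$-random sets $R_1,\ldots,R_T$ independently, and count the words with $W|_{R_t}\in\mathcal W_{R_t}$ for every $t$. Each word in the statement is counted with probability at least $\eta^T$. The count is at most $L^Tb^{u}$, where $u$ is the number of coordinates outside all the $R_t$. Finally, $\E\,b^u\le(1+b(1-\theta)^T)^d\le\exp(dbe^{-\theta T})$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $X$ be a complex $p\times N$ matrix with entries of modulus one and pairwise orthogonal columns. If $\sum_{i,j}|X_{ij}-Y_{ij}|^2\le pN/2$, then $\rank Y\ge N/2$.
\end{lemma}

\begin{proof}
Every unit vector $u\in\ker Y$ has $\|(X-Y)u\|^2=\|Xu\|^2=p$. Summing over an orthonormal basis of $\ker Y$ gives $p\dim\ker Y\le pN/2$.
\end{proof}

\section{A lower bound from exposed simplices}\label{sec:main}

The \emph{vertex matrix} of a $k$-simplex in $\R^d$ with numbered vertices $v_0,\ldots,v_k$ is the $(k+1)\times d$ matrix with rows $v_l^\top$. For $0/1$-simplices, at most $2^{k+1}$ different columns can occur. For the faces of Stanley's triangulation that we use, only $k$ occur.

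\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $b\ge2$ be integers, let $0<\delta\le1/2$, put $\lambda:=\log(b/\delta)$, and suppose that
\begin{equation}\label{eq:hyp}
k\lambda^3(\log m+d\log d)\le\delta^3d^2 .
\end{equation}
Let $\T$ be a finite family of polytopes in $\R^d$, and let $\alpha^*\in\R^d$. Suppose that the faces $F_\tau(\alpha^*)$, $\tau\in\T$, include $N\ge1$ simplices of dimension $k$ with vertices in $\{0,1\}^d$, no two of which are translates. Suppose also that their vertices can be numbered so that their vertex matrices have at most $b$ different columns in all. Then
\[
\nu_\T(m)\ge N\,e^{-C_0\delta d}.
\]
\end{theorem}

\begin{proof}
Fix an $(m,q)$-formulation, and apply Lemma~\ref{lem:slack} to the $N$ simplices. Write $v^G_0,\ldots,v^G_k$ for the vertices of $G$, write $\hat v^G_l$ for their lifts, and put $s_i(G,l):=s_i(G,v_l^G)$. Because $\lambda\ge\log4$ and $\delta\le1/2$, \eqref{eq:hyp} implies
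\begin{equation}\label{eq:hyp2}
k\lambda\log d\le\delta^3d/\lambda^2,\qquad 10\,k\log d\le\delta d .
\end{equation}

\emph{Step 1: normalization.}
Put $u^G_l:=v^G_l-v^G_0$ for $l\in[k_0]$. The matrices $u^G$ with these rows are distinct, have entries in $\{-1,0,1\}$, and have at most $b$ different columns in all. For each $G$, choose a $k$-element set $J\subset[d]$ on which $u_1^G,\ldots,u_k^G$ are linearly independent. There are at most $(db)^k$ possibilities for $J$ together with the columns of $u^G$ on $J$. So these data are the same throughout a subfamily $\F$ with $|\F|\ge N/(db)^k$.

For each $t\in\R^{[k_0]}$, a single vector $\gamma$ supported on $J$ satisfies $\gamma^\top u^G_l=t_l-t_0$ for all $l$ and all $G\in\F$. Apply Lemma~\ref{lem:slack}(b) to $\alpha+\gamma$. We find that, for every $\alpha\in\R^d$ and every $t$, there is $y\ge0$ such that the numbers $g^G_l:=\alpha^\top u^G_l+t_l$ satisfy
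\begin{equation}\label{eq:fact}
\max_{l'}g^G_{l'}-g^G_l=\sum_iy_i\,s_i(G,l)\qquad(G\in\F,\ l\in[k_0]).
\end{equation}

\emph{Step 2: characters as combinations of slacks.}
Take a prime $Q$ with $b^2<Q<2b^2$, so $Q\ge5$, and a primitive $Q$-th root of unity $\zeta$. Different columns of the matrices $u^G$ remain different modulo $Q$. A random linear form modulo $Q$ takes the same value on two given columns with probability $1/Q$, and there are fewer than $Q$ pairs of columns. So some $\omega\in\Z^{[k_0]}$ separates all of them modulo $Q$. The vectors $\sum_l\omega_lu^G_l$, $G\in\F$, are then distinct modulo $Q$. Hence, with $B:=\{0,\ldots,Q-1\}^d$, the matrix
\[
X(\beta,G):=\zeta^{\sum_l\omega_l\beta^\top u^G_l}\qquad(\beta\in B,\ G\in\F)
\]
has orthogonal columns: they are distinct characters of $(\Z/Q\Z)^d$.

Let $I:=\{-Qd,\ldots,Qd\}^{[k_0]}$. For $\beta\in B$ and $t\in I$, the numbers $\beta^\top u_l^G+t_l$ lie in $[-2Qd,2Qd]$. Put
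\[
S(\beta,t;G):=\max_l\,(\beta^\top u^G_l+t_l)-t_0 .
\]
For $g\in\Z^{[k_0]}$, we have
\begin{equation}\label{eq:diff}
\sum_{E\subset[k_0]}(-1)^{|E|+1}\max_l\,(g+\e_E)_l=
\begin{cases}1&\text{if }g_0=\cdots=g_k,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, if all $g_l$ are equal, then the maximum is $g_0+1$ for every $E$ except $E=\varnothing$. Otherwise some $g_l$ is not maximal, and the terms for $E$ and $E\cup\{l\}$, where $l\notin E$, cancel.

Apply \eqref{eq:diff} to $g_l=\beta^\top u^G_l-p_l$, where $p$ is integral, $p_0=0$, and $|p_l|\le(Q-1)d$. It shows that $\sum_E(-1)^{|E|+1}S(\beta,\e_E-p;G)$ is $1$ if $\beta^\top u^G_l=p_l$ for all $l$, and $0$ otherwise. (The terms $-t_0$ cancel because $k\ge1$.) Multiplying by $\zeta^{\omega^\top p}$ and summing over $p$, we obtain complex numbers $\psi_t$, independent of $\beta$ and $G$, with
\begin{equation}\label{eq:XS}
X(\beta,G)=\sum_{t\in I}\psi_t\,S(\beta,t;G),\qquad \sum_{t\in I}|\psi_t|\le2^{k+1}(2Qd)^k .
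\end{equation}
Put $Z:=(8Qd)^{k+1}$. Then $|I|\le Z$ and $4(k+1)Qd\sum_t|\psi_t|\le Z$.

\emph{Step 3: an objective with many ties.}
Put $K:=\lceil e^{\delta d/k}\rceil$ and $\Pi:=(3Kd)^k$. By \eqref{eq:hyp2}, $K\ge d^{10}\ge(k+1)^4$. For $a\in[K]^d$ and $G\in\F$, the vector $(a^\top u^G_l)_l$ takes at most $\Pi$ values. So we can fix one value $p^*$ such that
\[
\F_a:=\{G\in\F:\ a^\top u^G_l=p^*_l\text{ for all }l\}
\]
has expected size at least $|\F|/\Pi$ when $a$ is uniform in $[K]^d$. Because $|\F_a|\le|\F|$, we have $|\F_a|\ge|\F|/(2\Pi)$ with probability at least $1/(2\Pi)$.

For all $a\in[K]^d$, $\beta\in B$, and $t\in I$, fix multipliers $y(a,\beta,t)\ge0$ that satisfy \eqref{eq:fact} for
\begin{equation}\label{eq:g}
g^G_l(a,\beta,t):=5Qd\,(a^\top u^G_l-p^*_l)+\beta^\top u^G_l+t_l .
\end{equation}
For $R\subset[d]$, let $A_R(a,i,\beta,t)$ be the set of $a'\in[K]^d$ that agree with $a$ outside $R$ and have $y_i(a',\beta,t)>0$. Put $\mu:=16\,\Pi Z\,2^dm$. Call $\beta$ \emph{good for $a$} if, for all $i$, $t$, and $R$,
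\[
y_i(a,\beta,t)>0\quad\Longrightarrow\quad|A_R(a,i,\beta,t)|\ge K^{|R|}/\mu .
\]
Fix $i,\beta,t,R$ and the coordinates of $a$ outside $R$. This fixes the set $A_R$, and the implication fails only if that set is small and contains $a$. So it fails with probability at most $1/\mu$, and each $\beta$ is bad with probability at most $mZ2^d/\mu=1/(16\Pi)$. By Markov's inequality, more than a quarter of $B$ is bad with probability at most $1/(4\Pi)$. We may therefore fix $a$ such that
\begin{equation}\label{eq:a}
|\F_a|\ge|\F|/(2\Pi),\qquad\text{and at most $|B|/4$ vectors $\beta$ are bad for $a$.}
\end{equation}
For $G\in\F_a$, the first term of \eqref{eq:g} vanishes. Thus, with $y=y(a,\beta,t)$,
\begin{equation}\label{eq:S}
S(\beta,t;G)=\sum_iy_is_i(G,0),\qquad \sum_iy_i\sum_ls_i(G,l)\le4(k+1)Qd .
\end{equation}

\emph{Step 4: a protocol that finds a zero slack.}
Alice holds a triple $(i,\beta,t)$ with $\beta$ good and $y_i(a,\beta,t)>0$. Bob holds $G\in\F_a$. Their task is to find $l$ with $s_i(G,l)=0$. Put
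\begin{gather*}
\theta:=\delta/\lambda,\qquad T:=\lceil\lambda^2/\delta\rceil,\qquad D:=2\log\mu/\log K,\\
\eta:=2^{-k-5}Z^{-2},\qquad M:=(b^D/\eta)^Te^{\delta d},\qquad H:=\lceil M/\eta\rceil .
\end{gather*}

For each $R\subset[d]$, Alice regards $A_R:=A_R(a,i,\beta,t)$ as a subset of $[K]^R$ and applies Lemma~\ref{lem:avoid} with $L=(k+1)^2$. She obtains a subspace $U_R\subset\R^R$ of dimension at most $D$.

For nonempty $E\subset[k_0]$, let $G^E$ be the matrix with rows $u^G_l-u^G_{\min E}$, $l\in E$. Its columns lie in a set $\Sigma_E$ of at most $b$ vectors that does not depend on $G$, so $G^E$ is a word in $\Sigma_E^d$. Let $\mathcal W_{E,R}$ be the set of matrices in $\Sigma_E^R$ whose rows all lie in $U_R$. Such a matrix is determined by $\dim U_R$ fixed columns, so $|\mathcal W_{E,R}|\le b^D$. Call $W\in\Sigma_E^d$ \emph{frequent} if $\Pr[\,W|_R\in\mathcal W_{E,R}]\ge\eta$ for $\theta$-random $R$. Because $be^{-\theta T}\le be^{-\lambda}=\delta$, Lemma~\ref{lem:list} shows that there are at most $M$ frequent words for each $E$. They depend only on Alice's input.

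The players share a $\theta$-random set $R$ and, independently, uniformly random functions $\varphi_E:\Sigma_E^d\to[H]$. They exchange four messages.
\begin{enumerate}
\item Bob sends the columns of $u^G$ on $R$.
\item By a fixed rule, Alice picks $a'\in A_R$ such that $(a'-a)^\top(u^G_l-u^G_{l'})\ne0$ whenever $(u^G_l-u^G_{l'})|_R\notin U_R$. This is possible by Lemma~\ref{lem:avoid}. She sends the set $E$ of indices $l$ that maximize $(a'-a)^\top u^G_l$. She can do all this because $a'-a$ is supported on $R$.
\item Bob sends $\varphi_E(G^E)$.
\item If exactly one frequent word $W\in\Sigma_E^d$ has this value, Alice sends the least $l\in E$ that maximizes $\beta^\top W_l+t_l$, where $W_l$ is row $l$ of $W$. Otherwise she sends $l=0$. This index is the output.
\end{enumerate}

Say that the protocol \emph{succeeds} if, in the last round, the word $W$ exists and equals $G^E$. We claim that the output then satisfies $s_i(G,l)=0$. Because $G\in\F_a$, the integer $a'^\top u^G_l-p^*_l$ equals $(a'-a)^\top u^G_l$. The terms $\beta^\top u^G_l+t_l$ differ from one another by at most $4Qd<5Qd$. So the maximizers of $g^G_l(a',\beta,t)$ are the indices $l\in E$ that maximize $\beta^\top u^G_l+t_l$, and the output is one of them. For this $l$, the left side of \eqref{eq:fact} is zero for $(a',\beta,t)$. As $y_i(a',\beta,t)>0$, the claim follows.

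By the choice of $a'$, we always have $G^E|_R\in\mathcal W_{E,R}$ for the set $E$ that Alice sends. So the protocol can fail only if, for some $E$, one of two events occurs: $G^E$ is not frequent and yet $G^E|_R\in\mathcal W_{E,R}$; or a frequent word other than $G^E$ has the same value under $\varphi_E$. For every pair of inputs, the failure probability is therefore at most
\[
2^{k+1}(\eta+M/H)\le2^{k+2}\eta=\frac1{8Z^2}.
\]

\emph{Step 5: an approximation of low rank.}
For good $\beta$, $t\in I$, and $G\in\F_a$, put $y:=y(a,\beta,t)$ and
\[
\widetilde S(\beta,t;G):=\sum_{i:\,y_i>0}y_i\bigl(s_i(G,0)-s_i(G,l_i)\bigr),
\]
where $l_i$ is the output on the inputs $(i,\beta,t)$ and $G$. All runs use the same shared randomness. By \eqref{eq:S}, $S-\widetilde S=\sum_iy_is_i(G,l_i)$, and only failed runs contribute to this sum. Hence $0\le S-\widetilde S\le4(k+1)Qd$, and the expectation of $S-\widetilde S$ is at most $4(k+1)Qd/(8Z^2)$.

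Put $Y(\beta,G):=\sum_t\psi_t\widetilde S(\beta,t;G)$ for good $\beta$, and $Y(\beta,G):=0$ for bad $\beta$. For good $\beta$, \eqref{eq:XS} shows that $|X(\beta,G)-Y(\beta,G)|$ is at most $Z$ and has expectation at most $1/(8Z)$. So its square has expectation at most $1/8$. By Markov's inequality, the total squared error in the good rows exceeds $|B||\F_a|/4$ with probability at most $1/2$, and $|R|>8\theta d$ with probability at most $1/8$. Fix the shared randomness so that neither happens. By \eqref{eq:a}, the bad rows add at most $|B||\F_a|/4$ to the squared error. Lemma~\ref{lem:rank}, applied to the columns in $\F_a$, now gives
\[
\rank\widetilde S\ge\rank Y\ge|\F_a|/2 .
\]
Here $\widetilde S$ has rows $(\beta,t)$ and columns $G$, and the rows of $Y$ are linear combinations of its rows.

The protocol is now deterministic, with at most $b^{8\theta d}\,2^{k+1}H(k+1)$ transcripts. Each message depends only on the sender's input and on earlier messages. So the pairs of inputs with a given transcript form a product set $\mathcal A\times\mathcal G$, on which the output $l$ is constant. By Lemma~\ref{lem:slack}(a), the contribution of this transcript to $\widetilde S(\beta,t;G)$ is
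\[
\Bigl(\sum_{i:\,(i,\beta,t)\in\mathcal A}y_i(a,\beta,t)\,r_i\Bigr)^{\!\top}\Bigl(\mathbf 1_{\mathcal G}(G)\,(\hat v^G_l-\hat v^G_0)\Bigr).
\]
This is a matrix of rank at most $d+q$. Summing over the transcripts, we obtain
\begin{equation}\label{eq:final}
(d+q)\,b^{8\theta d}\,2^{k+1}H(k+1)\ \ge\ \frac{N}{4\Pi\,(db)^k}\,.
\end{equation}

\emph{Step 6: the parameters.}
Because $\log b\le\lambda$, we have $b^{8\theta d}\le e^{8\delta d}$. By \eqref{eq:hyp2}, the logarithms of $(db)^k$, $2^{k+1}(k+1)$, $Z$, and $1/\eta$ are all $O(k\lambda\log d)=O(\delta^3d/\lambda^2)$, and $\log(4\Pi)=O(\delta d)$. Hence $\log\mu=\log m+O(d)$. As $\log K\ge\delta d/k$, \eqref{eq:hyp} gives $D=O(\delta^2d/\lambda^3)$. Therefore $\log(b^D/\eta)=O(\delta^2d/\lambda^2)$. Since $T\le2\lambda^2/\delta$, it follows that $\log M$ and $\log H$ are $O(\delta d)$. Thus every factor in \eqref{eq:final} other than $d+q$ and $N$ is $e^{O(\delta d)}$.
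\end{proof}

\section{The trade-off for Stanley's triangulation}\label{sec:poset}

\subsection{Formulations from blocks of linear extensions}
We use one copy of $x$ for each group of simplices that share a small set of vertices.

\begin{proposition}\label{prop:upper}
Let $P$ be a poset on $[d]$, and let $k\in[d]$. If $\log m\ge2d^2/k+5d\log d$, then $\nu_P(m)\le d\,\Omega_P(k)$.
\end{proposition}

\begin{proof}
Divide the positions $1,\ldots,d$ into $k$ intervals of length at most $\lceil d/k\rceil$. A linear extension determines an order-preserving map $f:P\to[k]$, which sends each element to the number of its interval. Let $\mathcal L_f$ be the set of linear extensions that determine $f$. At most $\Omega_P(k)\le d^d$ of these groups are nonempty, and we use only those. Put $M_f:=\sum_{\sigma\in\mathcal L_f}\Delta_\sigma$, and consider the system
\begin{gather*}
x=\sum_fx^f,\qquad z\ge0,\qquad \sum_\sigma z_\sigma=1,\\
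\alpha^\top x^f\le\sum_{\sigma\in\mathcal L_f}h_{\Delta_\sigma}(\alpha)\,z_\sigma
\quad\text{for each $f$ and each primitive facet normal $\alpha$ of $M_f$.}
\end{gather*}
For $\sigma\in\mathcal L_f$, the function $h_{\Delta_\sigma}$ is linear on each cone of the normal fan of $M_f$ (see \cite[Proposition~7.12]{Ziegler}). These cones are generated by facet normals. So the inequalities for $f$ imply the same inequalities for all $\alpha\in\R^d$; that is, they say that $x^f\in\sum_{\sigma\in\mathcal L_f}z_\sigma\Delta_\sigma$. The system therefore projects onto the Cayley polytope. After one $x^f$ is eliminated, it has at most $d\,\Omega_P(k)$ continuous variables.

A suffix of $\sigma\in\mathcal L_f$ consists of $f^{-1}(\{l+1,\ldots,k\})$ and a subset of $f^{-1}(l)$, for some $l$. So the simplices of one group have at most $V:=2d\,2^{d/k}$ vertices in all. The direction space of a facet of $M_f$ is spanned by $d-1$ differences of these vertices. Thus $M_f$ has at most $2V^{2(d-1)}$ facets, and the system has at most $d!+2d^dV^{2(d-1)}\le d^dV^{2d}$ inequalities. The logarithm of this number is at most $2d^2/k+5d\log d$.
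\end{proof}

\subsection{The order polynomial as a lower bound}

\begin{proposition}\label{prop:lower}
Let $P$ be a poset on $[d]$, let $k\ge2$ be an integer, and let $0<\delta\le1/2$. If $k\log^3(k/\delta)\,(\log m+d\log d)\le\delta^3d^2$, then $\nu_P(m)\ge e^{-(C_0+1)\delta d}\,\Omega_P(k)$.
\end{proposition}

\begin{proof}
An order-preserving map $P\to[k]$ is determined by its image and an order-preserving surjection onto some $[k']$. So, for some $k'\le k$, there are at least $2^{-k}\Omega_P(k)$ order-preserving surjections $f:P\to[k']$.

For such an $f$, take a linear extension $\sigma$ that lists the blocks $f^{-1}(1),\ldots,f^{-1}(k')$ in this order. Let $i_l$ and $j_l$ be the first and last elements of the $l$-th block, and put $\alpha_f:=\sum_{l}(\e_{i_l}-\e_{j_l})$. The sum of $\alpha_f$ over a suffix of $\sigma$ is $0$ if the suffix is a union of blocks, and $-1$ otherwise. Hence $\alpha_f$ exposes in $\Delta_\sigma$ the $k'$-simplex $G_f$ with vertices
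\[
v_l=\e_{\{j:\,f(j)>l\}},\qquad l=0,\ldots,k'.
\]
Column $j$ of its vertex matrix depends only on $f(j)$, so at most $k$ different columns occur. The simplex $G_f$ determines $f$, and its coordinatewise least vertex is $0$, so no two of these simplices are translates.

There are at most $d^{2k}$ vectors $\alpha_f$. One of them therefore exposes at least $\Omega_P(k)/(2d^2)^k$ of the $G_f$. The hypothesis is \eqref{eq:hyp} with $b=k$, so $(2d^2)^k\le e^{\delta d}$ by \eqref{eq:hyp2}. Apply Theorem~\ref{thm:main} with dimension $k'$ and $b=k$.
\end{proof}

\begin{theorem}[Variables versus inequalities]\label{thm:poset}
There is an absolute constant $C$ with the following property. Let $P$ be a poset on $[d]$, let $10d\log d\le\log m\le d^2$, and put $\kappa:=\lceil d^2/\log m\rceil$. Then
\[
\frac{\Omega_P(\kappa)}{(C\log^3(2\kappa))^d}\ \le\ \nu_P(m)\ \le\ 8^d\,\Omega_P(\kappa).
\]
\end{theorem}

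\begin{proof}
We have $d^2/\kappa\le\log m\le2d^2/\kappa$. The range of $m$ is empty for $d=2$, so $\log d\ge1$ and $4\kappa\le d$. Proposition~\ref{prop:upper} applies with $k=4\kappa$. With \eqref{eq:omega}, it gives $\nu_P(m)\le d\,4^d\,\Omega_P(\kappa)\le8^d\,\Omega_P(\kappa)$.

For the lower bound, put $k:=\max\{1,\lfloor\kappa/(18\log^3(2\kappa))\rfloor\}$, so $k\le\kappa$. If $k\ge2$, then
\[
k\log^3(2k)\,(\log m+d\log d)\le\frac{\kappa}{18}\cdot\frac{11}{10}\cdot\frac{2d^2}{\kappa}\le\frac{d^2}{8}.
\]
So Proposition~\ref{prop:lower}, with $\delta=1/2$, gives $\nu_P(m)\ge e^{-O(d)}\Omega_P(k)$. This also holds for $k=1$, because $\Omega_P(1)=1$. Finally, $\lceil\kappa/k\rceil\le40\log^3(2\kappa)$, so \eqref{eq:omega} gives $\Omega_P(\kappa)\le(40\log^3(2\kappa))^d\,\Omega_P(k)$.
\end{proof}

\begin{corollary}\label{cor:poset}
Fix $0<\varepsilon<1$ and $A\ge10$. For all sufficiently large $d$ and every poset $P$ on $[d]$:
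\begin{enumerate}[label=(\alph*)]
\item $\log\nu_P(\exp(d^{2-\varepsilon}))=\log\Omega_P(\lceil d^\varepsilon\rceil)+O(d\log\log d)$;
\item $\nu_P(d^{Ad})\ge|\LP|/(CA\log^4d)^d$.
\end{enumerate}
For the Freudenthal triangulation, $\nu_P(\exp(d^{2-\varepsilon}))=(d!)^{\varepsilon+o(1)}$ and $\nu_P(d^{Ad})=(d!)^{1+o(1)}$.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:poset} with $\kappa=\lceil d^\varepsilon\rceil$. In (b), we have $d/(A\log d)\le\kappa\le d/2$, and \eqref{eq:omega} gives $\Omega_P(\kappa)\ge|\LP|/(A\log d)^d$. For an antichain, $\Omega_P(\kappa)=\kappa^d$ and $|\LP|=d!$, and Balas's formulation has $d\cdot d!$ continuous variables.
\end{proof}

\begin{example}
Let $P$ be a disjoint union of chains, each with $\ell=d^{\gamma+o(1)}$ elements, where $0\le\gamma<1$ is fixed. Then $\Omega_P(k)=\binom{\ell+k-1}{\ell}^{d/\ell}$, whose logarithm is $d\log(1+k/\ell)+O(d)$. For fixed $0<\varepsilon<1$, we get
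\[
\nu_P\bigl(\exp(d^{2-\varepsilon})\bigr)=(d!)^{\max\{0,\,\varepsilon-\gamma\}+o(1)}.
\]
Thus a positive power of $d!$ variables is needed exactly when $\varepsilon>\gamma$.
\end{example}

\section{Arbitrary \texorpdfstring{$0/1$}{0/1} triangulations of the cube}\label{sec:cube}

A \emph{simplicial cover} is a set of $d$-simplices with vertices in $\{0,1\}^d$ whose union is $[0,1]^d$. Every triangulation of the cube with $0/1$ vertices is one. We no longer have a list of the faces, so we deduce from the covering property that one linear function exposes many of them.

\subsection{Exposing many edges}

\begin{lemma}\label{lem:edges}
For all sufficiently large $d$ and every simplicial cover $\T$, some $\alpha^*\in\R^d$ exposes at least $2^{d/9}$ edges of members of $\T$, no two of which are translates.
\end{lemma}

\begin{proof}
Consider the members $\tau$ that have a facet in $\{x_d=0\}$. Call this facet the \emph{base} of $\tau$, and let $o_\tau$ be the remaining vertex. The other members meet $\{x_d=0\}$ in sets of dimension less than $d-1$. The union of the bases is closed, so it is all of $[0,1]^{d-1}\times\{0\}$.

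\emph{Many edge vectors.}
There are at least $2^{d-2}$ sets $B\subset[d-1]$ with $|B|\ge(d-1)/2$. For each of them, $\frac12\e_B$ is a convex combination of vertices of one base, all supported in $B$. Two vertices drawn independently with these weights differ in $|B|/2$ coordinates on average. So some difference $u-v$ of vertices of one base has its support inside $B$ and of size at least $(d-1)/4$. One vector can serve at most $2^{3(d-1)/4}$ sets $B$, so there are at least $2^{(d-5)/4}$ distinct differences. Because $u-v=(u-o_\tau)-(v-o_\tau)$, there are at least $2^{(d-5)/8}$ distinct vectors $u-o_\tau$ with $u$ a vertex of the base of $\tau$.

\emph{Sparse exposing vectors.}
Fix such a pair $(\tau,u)$. Call a vertex of the base \emph{far} if it differs from $u$ in more than $\sqrt d$ coordinates. We discard vertices of the base in two phases. While far vertices remain, there is a coordinate in which at least a $1/\sqrt d$ fraction of them differ from $u$; discard all vertices that differ from $u$ there. After at most $\sqrt d\log d+1$ steps, no far vertex remains, and $u$ does. Then, while at least two vertices remain, split them by a coordinate on which they are not all equal, and keep a smallest of the two parts. After at most $\log_2d$ more steps, one vertex $u'$ remains, and it is not far.

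Let $J\subset[d-1]$ be the set of coordinates used. No other vertex of the base agrees with $u'$ on $J$. Put $\alpha_j:=2u'_j-1$ for $j\in J$, and $\alpha_j:=0$ for the other $j<d$. Choose the integer $\alpha_d\in[-d,d]$ so that $\alpha^\top o_\tau=\alpha^\top u'$. Then $F_\tau(\alpha)$ is the edge joining $u'$ and $o_\tau$.

Only $e^{O(\sqrt d\log^2d)}$ vectors $\alpha$ can arise. Each vector $u'-o_\tau$ arises from at most $e^{O(\sqrt d\log d)}$ vectors $u-o_\tau$, as the two lie in $\{-1,0,1\}^d$ and differ in at most $\sqrt d$ coordinates. So one $\alpha$ exposes edges with at least $2^{d/8-o(d)}$ distinct vectors $u'-o_\tau$. These vectors all have last coordinate $-1$, so no two of the edges are translates.
\end{proof}

\subsection{Exposing many faces of higher dimension}
We show that exposed faces come close to a large part of the cube, and then compare volumes. The first step is a coordinate version of the fact that a polytope with few vertices has sections of small codimension and small diameter (see \cite{CP}).

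\begin{lemma}\label{lem:faces}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $d$. For every simplicial cover $\T$ and every integer $1\le k\le d^{1/4}$, some $\alpha^*\in\R^d$ exposes at least $(c_1k/\log d)^{d/2}$ faces of dimension $k$ of members of $\T$, no two of which are translates.
\end{lemma}

\begin{proof}
Put $\rho:=2\sqrt{2\log(d+1)/k}$.

\emph{Few coordinates nearly determine a point.}
Let $x\in\tau\in\T$. Draw $j_1,\ldots,j_k\in[d]$ and signs $\epsilon_1,\ldots,\epsilon_k$ independently and uniformly. Then
\begin{align*}
\E\max_{p\in\tau}\Bigl(\frac{\|p-x\|_1}{d}-\frac1k\sum_{i}|p_{j_i}-x_{j_i}|\Bigr)
&\le\frac2k\,\E\max_{p\in\tau}\sum_i\epsilon_i|p_{j_i}-x_{j_i}|\\
&\le\frac2k\,\E\max_{p\in\tau}\sum_i\epsilon_i(p_{j_i}-x_{j_i})\ \le\ \rho .
\end{align*}
The first two inequalities are the symmetrization and contraction inequalities for Rademacher averages \cite[Lemmas~26.2 and~26.9]{SSBD}. For the third, the maximum is attained at one of the $d+1$ vertices. We then use Massart's bound \cite[Lemma~26.8]{SSBD}: the expected maximum of $\epsilon^\top g$ over $n$ vectors $g$ of Euclidean norm at most $\sqrt k$ is at most $\sqrt{2k\log n}$. Hence there is a $k$-element set $J\subset[d]$ such that
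\begin{equation}\label{eq:close}
p\in\tau,\quad p|_J=x|_J\qquad\Longrightarrow\qquad\|p-x\|_1\le\rho d .
\end{equation}
Assign to each $x\in[0,1]^d$ the first pair $(\tau,J)$, in a fixed order, with $x\in\tau$ and \eqref{eq:close}.

\emph{Generic heights.}
For a pair $(\tau,J)$, consider the minimal sets of vertices of $\tau$ whose projections to $\R^J$ are affinely dependent. Each has at most $k+2$ elements, so there are at most $(d+1)^{k+2}$ of them. Each carries an affine dependence $\xi$ of the projections, unique up to scaling, and $\sum_v\xi_vv\ne0$ because $\tau$ is a simplex. Call $a\in\R^d$ \emph{generic} for $(\tau,J)$ if it is orthogonal to none of the vectors $\sum_v\xi_vv$. With $K:=2(d+1)^{k+2}$, a uniform $a\in[K]^d$ is generic for a given pair with probability at least $1/2$. So we can fix $a\in[K]^d$ that is generic for the pairs assigned to a set of points $x$ of volume at least $1/2$.

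Take such an $x$, with pair $(\tau,J)$. The function $y\mapsto\max\{a^\top p:\ p\in\tau,\ p|_J=y\}$ is concave and piecewise linear on the projection of $\tau$ to $\R^J$. Choose a $k$-dimensional domain of linearity that contains $x|_J$. Let $\gamma\in\R^J\subset\R^d$ be the gradient there. The face $G:=F_\tau(a-\gamma)$ projects onto this domain. The projections of its vertices are affinely independent, because a minimal dependence $\xi$ would give $a^\top\sum_v\xi_vv=(a-\gamma)^\top\sum_v\xi_vv=0$. So $G$ is a $k$-simplex. By \eqref{eq:close}, it comes within $\ell_1$-distance $\rho d$ of $x$.

\emph{Counting.}
The vector $\gamma$ is determined by $J$, the projections of the $k+1$ vertices of $G$, and the values of $a$ at those vertices. So it has at most
\[
d^k\,2^{k(k+1)}(Kd+1)^{k+1}=e^{O(k^2\log d)}=e^{O(d)}
\]
possible values. Hence, for one $\alpha^*=a-\gamma$, the $\rho d$-neighborhoods of the $k$-faces exposed by $\alpha^*$ cover a volume of at least $e^{-O(d)}$.

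Rounding barycentric coordinates down to multiples of $1/d$ moves a point of such a face by at most $k+1\le\rho d$ in the $\ell_1$-norm. So each neighborhood is covered by $(d+1)^{k+1}=e^{O(d)}$ $\ell_1$-balls of radius $2\rho d$. Each ball has volume $(4\rho d)^d/d!\le(4e\rho)^d$. Thus $\alpha^*$ exposes at least $e^{-O(d)}\rho^{-d}$ faces of dimension $k$. At most $2^d$ of them are translates of any one, and the lemma follows.
\end{proof}

\subsection{Consequences for formulations}

\begin{theorem}\label{thm:cube}
There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and every simplicial cover $\T$ of $[0,1]^d$:
\begin{enumerate}[label=(\alph*)]
\item if $\log m\le cd^2$, then $\nu_\T(m)\ge2^{d/10}$;
\item if $\log m\ge d\log d$, then $\displaystyle\nu_\T(m)\ge\Bigl(\frac{c\,d^2}{\log m\,\log^4d}\Bigr)^{d/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} to the edges of Lemma~\ref{lem:edges}, with $k=1$, $b=4$, and a constant $\delta$ so small that $C_0\delta\le(\log2)/90$. Condition \eqref{eq:hyp} holds when $c$ is small and $d$ is large.

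(b) Put $\kappa:=d^2/\log m\le d$ and $k:=\lfloor\kappa^{1/4}/5\rfloor$. If $k=0$, the claimed bound is less than one. Otherwise $k\ge\kappa^{1/4}/10$. Take $b=2^{k+1}$ and $\delta=1/2$, so that $\lambda\le3k$. The left side of \eqref{eq:hyp} is at most $54k^4\log m\le54d^2/625\le d^2/8$. Theorem~\ref{thm:main} and Lemma~\ref{lem:faces} give $\nu_\T(m)\ge e^{-O(d)}(\kappa^{1/4}/\log d)^{d/2}$, as required.
\end{proof}

We recall from \cite[Proposition~3.1]{QL} that, for full-dimensional polytopes, the facets of $\D(\T)$ other than those given by $z_\tau\ge0$ are in bijection with the facets of the Minkowski sum $\sum_{\tau\in\T}\tau$. The $x$-coefficients of such a facet form the corresponding facet normal.

\begin{corollary}\label{cor:cube}
The following hold as $d\to\infty$, uniformly over all triangulations $\T$ of $[0,1]^d$ with vertices in $\{0,1\}^d$.
\begin{enumerate}[label=(\alph*)]
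\item $\D(\T)$ has $2^{\Theta(d^2)}$ facets, and some primitive facet normal of $\sum_{\tau\in\T}\tau$ has an entry of absolute value $2^{\Omega(d)}$.
\item For fixed $A\ge1$, every formulation of $\D(\T)$ with at most $d^{Ad}$ inequalities has at least $(d!)^{1/8-o(1)}$ continuous variables.
\end{enumerate}
\end{corollary}

\begin{proof}
Each simplex has volume at least $1/d!$, so $|\T|\le d!$. The facet description of $\D(\T)$ has $d<2^{d/10}$ continuous variables, so by Theorem~\ref{thm:cube}(a) there are more than $e^{cd^2}$ facets. Conversely, each facet normal of the Minkowski sum is orthogonal to $d-1$ linearly independent vectors in $\{-1,0,1\}^d$. So there are at most $d!+2\cdot3^{d^2}$ facets. Only $(2E+1)^d$ integer vectors have all entries of absolute value at most $E$, which gives the statement on normals. Part (b) is Theorem~\ref{thm:cube}(b) with $\log m=Ad\log d$.
\end{proof}

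The simplices of $\T$ have at most $(d+1)!$ facets in all. So their big-M liftings describe only a $2^{-\Omega(d^2)}$ fraction of the facets of $\D(\T)$, whichever $0/1$ triangulation is chosen. For the Freudenthal triangulation, the facet normals are the rays of the resonance arrangement \cite[Remark~3.7]{QL2}, and in that case (a) reduces to known facts on hyperplanes spanned by $0/1$ vectors.

\begin{remark}[Piecewise-linear functions]
Let $f$ be affine on each simplex of $\T$. A formulation of the convex hull of the points $(x,f(x),\e_\tau)$, $x\in\tau\in\T$, is a formulation of $\D(\T)$ in which the function value is one of the continuous variables. Also, setting indicators to zero shows that $\nu_{\T'}(m)\le\nu_\T(m)$ for $\varnothing\ne\T'\subset\T$. So the lower bounds of this section hold for every $f$, and for every triangulation of a grid that triangulates some grid cube without adding vertices to it.
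\end{remark}

\begin{remark}[Open problems]
We do not know whether the factor $\log^3(2\kappa)$ in Theorem~\ref{thm:poset} can be removed. Even without it, the lower bound would say nothing for posets whose number of linear extensions is at most $C^d$. We have no reason to believe that the exponent $1/8$ in Corollary~\ref{cor:cube} is best possible. Our proofs use the integrality of the vertices, so triangulations of the cube with arbitrary additional vertices remain open. They also use the exactness of the formulation and the presence of one indicator per simplex. They give no bounds for approximate formulations, or for encodings of the simplices by fewer binary variables, such as those in \cite{Vielma}.
\end{remark}

\end{document}
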